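# Center-Embedding and the Worst-Case Memory of Parsers That Re-Read

Claude

*Autonomous unpublished manuscript*

## Abstract

It has been proposed that the brain handles center-embedding without a stack, by going back over the sentence to recompute the state of an interrupted clause. We determine how much memory this can save in the worst case. Our parser is a nondeterministic two-way automaton with one head, unlimited time, and up to $k$ last-in-first-out marks. Each mark stores a state, and only the newest is visible. For every odd $n\ge 9$ we give a deterministic context-free language, with clauses of unbounded length, in which an undecided clause has $n$ possible states. At embedding depth $d$ the parser needs more than $\frac14(n/8)^{d/(k+1)-2}$ states, while $O(n^{\lceil d/(k+1)\rceil})$ suffice when clause boundaries display their depth. Thus its state and marks must together hold $\Omega(d)$ bits. Without marks, re-reading saves asymptotically at most three of the $\log n$ bits that a stack spends per level. We also show that re-reading does beat a stack on Boolean formulas, and on our language when clauses have bounded length.

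## 1 Introduction

Does recursion need a stack? In "the cook, whom the guests that we invited had praised, resigned," two clauses are suspended and later resumed. A program would save a record for each. Mitropolsky et al. (2022), extending a parser made of spiking neurons, judged such records biologically implausible and proposed an alternative called *touching*. The words are kept in a working memory, and when an embedded clause ends, the parser goes over the beginning of the host clause again to rebuild its state. They formalized this idea as the *fallback automaton* and proved that such automata accept exactly the context-free languages.

That theorem leaves the motivating question open. A fallback automaton writes a state on every word it marks, and it may mark any number of words, so its marks form a stack of records. The neural parser has no such records, but its task is special: the state of a host clause does not depend on the content of the clauses embedded in it. Suppose instead that embedded clauses report something to their hosts, such as a truth value or an agreement feature. Rebuilding a state then requires evaluating earlier clauses again, and those have states of their own to rebuild. *Can some strategy of re-reading, however slow and intricate, always do this without storing what a stack would store?*

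There are reasons to think it might. Matching brackets, the standard model of center-embedding, needs only $O(\log d)$ bits at depth $d$ once re-reading is allowed. We shall see that the same is true of evaluating Boolean formulas, even with exclusive-or. The usual lower-bound argument counts the information that crosses a point of the sentence, and for a parser that may cross that point freely it gives only $\Omega(\log d)$ bits. We know of no better earlier bound for this problem.

We prove that the answer is no for parsers with a single reading head. The witness is a simple language in which each clause is a contest, decided by the outcomes of its constituents. Its clauses may be arbitrarily long. Any such parser needs $\Omega(d)$ bits on it, even if the parser is nondeterministic, is designed for one value of $d$, and is told the depth of every clause boundary. The bound persists if the parser can leave nested marks and return to the newest one. Marks allow the memory to be divided into several records, but the total size of the records remains linear in $d$.

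The proof builds three clauses with different outcomes that the parser can barely tell apart. Out of them it builds three clauses, one level higher, that are harder to tell apart by a factor of $n/8$. This step uses an inequality from the recent lower bounds for two-way automata (OpenAI, 2026a). A second construction then removes the marks one at a time without increasing the number of states.

## 2 Background

### 2.1 The Parser

The Parser of Mitropolsky et al. (2021) runs in the Assembly Calculus (Papadimitriou et al., 2020). Each word opens and closes fibers between brain areas, and the set of open fibers acts as a finite control. Touching adds a read-only copy of the words heard so far. The Parser leaves the current word, moves through this copy with the help of cues for clause boundaries, and comes back.

We keep only these computational features. We charge for all stored information that can influence the parse, except the words themselves and the positions of the head and marks. Logarithms are binary.

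### 2.2 Memory and Embedding

That center-embedding strains a left-to-right device is classical (Chomsky, 1959; Miller and Chomsky, 1963). For $m\geq 2$ kinds of brackets nested to depth $d$, one pass needs $\Theta(d\log m)$ bits (Hewitt et al., 2020). For queries on nested documents, Grohe et al. (2007) bound the product of memory and number of passes from below by the depth. Neither bound applies when re-reading is unlimited.

Unlimited re-reading has been studied qualitatively on trees. Bojańczyk and Colcombet (2008) proved that tree-walking automata do not recognize all regular tree languages. This was extended to nested pebbles (Bojańczyk et al., 2006) and nested tests (ten Cate and Segoufin, 2010). These theorems exclude a constant amount of memory. We find the rate at which memory must grow. Our marks are the *invisible pebbles* of Engelfriet et al. (2018), in bounded number.

### 2.3 Two-Way Automata

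A two-way automaton has finitely many states and one head, which moves in both directions on a read-only input between endmarkers. Its behavior on a piece of input is summarized by a *diagram*, which lists the ways of entering and leaving that piece (Shepherdson, 1959; Martin and Mazorchuk, 2013).

OpenAI (2026a,b) proved exponential lower bounds for complementing and determinizing two-way automata, using families of regular languages over growing alphabets. We take from that work the idea of generating a long chain of idempotent diagrams from a few generators, together with the bound on the total loss along the chain. Lemmas 1 and 2 below recast the transport and chain bounds of OpenAI (2026a), and we include short proofs. The language, the repetition of the argument across levels of embedding, and the lossless removal of marks are new here.

## 3 What Re-Reading Can Do

We write clause boundaries as brackets. Throughout, when depth is at most $d$, the outermost brackets carry the subscript $d$, those directly inside them carry $d-1$, and so on. Subscripts only strengthen a lower bound. An upper bound can do without them at the cost of a depth counter.

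Consider Boolean formulas built from constants, $[\neg F]$, and $[F_1\circ\cdots\circ F_m]$, where $m\ge2$ and $\circ$ is one of $\wedge,\vee,\oplus$. A one-way automaton needs $2^{\Omega(d)}$ states to evaluate them, because the prefixes $[v_1\oplus[1\wedge[v_2\oplus[1\wedge\cdots$ are pairwise distinguishable.

**Proposition 1:** A deterministic two-way automaton with $O(d)$ states evaluates all Boolean formulas of depth at most $d$.

**Proof:** We use the three ways of pairing four terminals, as in Conway's (1970) tangles. Give each subformula four terminals, named by the elements of $\mathbb Z_2^2$. For a nonzero vector $\mu$, *wiring* $\mu$ pairs $p$ with $p+\mu$. We connect terminals so that every false subformula has wiring $(1,0)$ and every true one has wiring $(1,1)$. Constants are wired directly.

Read the first coordinate as a side, left or right, and the second as a track. Put subformulas in series by joining the right terminals of each to the left terminals of the next, track by track. Then $(1,0)$ is neutral, $(1,1)$ swaps the tracks, and $(0,1)$ is absorbing, since it turns every path back. So a series computes $\oplus$.

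Renaming terminals by an invertible linear map permutes the three wirings in any desired way. This gives $\neg$. For $\wedge$ and $\vee$, rename so that the neutral truth value has wiring $(1,0)$ and the other has $(0,1)$, connect in series, and rename back.

The automaton follows the path from one terminal of the whole formula to its other end, which reveals the value. It need only remember a terminal and move between matching brackets to consult the adjacent connective. This takes $O(d)$ states. $\square$

So the mere dependence of a host on its embedded clauses does not force a stack.

## 4 Embedded Contests

Fix an integer $r\ge2$ and let $n=2r-1$. The *values* are $+$, $-$ and $0$, read as win, loss and draw. The *outcome* of a sequence of values is decided by the rule "win by $r$." A score starts at zero, and each value adds $1$, $-1$ or $0$ to it. If the score ever reaches $r$ or $-r$, the outcome is $+$ or $-$, according to which is reached first. Otherwise the outcome is $0$. An undecided contest has $n$ possible scores.

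A *clause* is either one of the words $+,-,0$, which is its own value, or a string $[c_1\cdots c_m]$ whose *constituents* $c_1,\dots,c_m$ are clauses, with $m\geq1$. The value of such a string is the outcome of the values of its constituents. Let $L_r$ be the set of clauses of value $+$. It is deterministic context-free, and indeed visibly pushdown (Alur and Madhusudan, 2004): push the score at each opening bracket and pop it at the closing one.

A *sentence* is a clause given as input, with subscripts as in Section 3. A parser *decides $L_r$ at depth $d$* if, among sentences of depth at most $d$, it accepts exactly those of value $+$. It may do anything on other strings.

When clauses are short, re-reading again beats the stack. The following proposition adapts the register programs of Ben-Or and Cleve (1992) and Cleve (1991). It shows that a linear lower bound has to use long clauses.

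**Proposition 2:** Fix $r$ and $b$. On sentences whose clauses have at most $b$ constituents each, a deterministic two-way automaton with $2^{O(d/\log d)}$ states decides $L_r$ at depth $d$.

**Proof:** Divide the levels into bands of $B$ consecutive levels. A clause $c$ at the top of a band is a sequence of $m\le M=2^{O(B)}$ *tokens*: brackets, words, and whole clauses of the next band. A one-way deterministic automaton with $W=2^{O(B)}$ states computes the value of $c$ from the tokens, if each clause token is replaced by its value.

Keep vectors $y_0,\dots,y_M\in\mathbb F_2^W$ and $z\in\mathbb F_2^3$, shared by all bands. We define a procedure $\mathrm{Add}(c)$ that adds the indicator vector of the value of $c$ to $z$ and restores every $y_j$, whatever the initial contents.

*Step $j$* adds $Ay_{j-1}$ to $y_j$, where $A$ is the transition matrix of token $j$. If this token is a clause $c'$, write $A(z)=\sum_v z_vA_v$, where $A_v$ is the matrix of the value $v$. The step is then carried out by doing the following twice: add $A(z)y_{j-1}$ to $y_j$, and call $\mathrm{Add}(c')$. Every step restores $z$ and is its own inverse.

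A *round* performs steps $1,\dots,m$, adds $Cy_m$ to $z$, and performs steps $m,\dots,1$. Here the matrix $C$ sends each final state to the indicator of its value. A round restores the $y_j$ and adds a linear function of them to $z$. The procedure $\mathrm{Add}(c)$ does the following twice: run a round, and flip the initial-state coordinate of $y_0$. By linearity, the net addition to $z$ is the indicator of the value of $c$.

A pending call needs three bits, which give the round, the direction, and which of the two calls it is. The index $j$ can be recomputed from the head position. The total memory is $O(d/B)+2^{O(B)}+O(\log d)$ bits. Take $B=\lceil\epsilon\log d\rceil$ for a small constant $\epsilon$. $\square$

## 5 The Cost of Re-Reading

**Definition:** A *re-reading automaton* with $N$ states and $k$ marks is a nondeterministic two-way automaton that keeps up to $k$ marks on its input. A transition depends on the state, the scanned symbol, the number of marks in use, and whether the newest mark is on the scanned cell. If it is, the transition also depends on the state recorded in that mark. Besides changing state, a transition does one of the following:

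- It moves the head one cell left or right, or leaves it in place.
- It places a new mark on the scanned input cell, recording the current state, if fewer than $k$ marks are in use.
- It erases the newest mark, if that mark is on the scanned cell.

The automaton starts on the left endmarker with no marks. It accepts if it can reach an accepting state on the right endmarker with no marks. Its *memory* is $(k+1)\log N$ bits, for the state and the $k$ records.

There is no limit on time. Falling back to the newest mark from a distance can be simulated by walking, at a constant factor in $N$. Jumping between matching brackets costs a factor $O(d)$. The control of the Parser with touching fits this model with one mark, which holds the place where listening was interrupted, and a number of states polynomial in $d$.

**Theorem:** Let $r\ge5$, $n=2r-1$, $d\geq 1$ and $k\ge0$. If a re-reading automaton with $N$ states and $k$ marks decides $L_r$ at depth $d$, then
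$$N>\frac14\left(\frac n8\right)^{\frac{d}{k+1}-2}.$$
Conversely, a deterministic one with $O\big(n^{\lceil d/(k+1)\rceil}\big)$ states and $k$ marks decides $L_r$ at depth $d$.

For fixed $r\geq5$ and $N\ge2$, the memory is therefore $\Omega(d)$, uniformly in $k$. In particular, touching with $2^{o(d)}$ states cannot decide $L_5$.

For $k=0$, the optimal memory lies between $d(\log n-3)-O(\log n)$ and $d\log n+O(1)$. So a parser without marks that keeps one record per level and $o(d)$ other bits needs at least $n/8$ different records. No record size suffices for all grammars. Finally, a tree-walking automaton can be simulated with $O(d)$ states and no marks, so the theorem of Bojańczyk and Colcombet follows as well.

**Proof outline:** For the upper bound, divide the levels into at most $k+1$ bands of at most $B=\lceil d/(k+1)\rceil$ levels. The number of marks in use identifies the current band. The automaton moves right, keeping the list of scores of the open clauses in that band. When a score reaches $\pm r$, it skips to the end of that clause. There are $O(n^B)$ such lists. On meeting a clause of the next band, it marks the opening bracket, evaluates the clause, and carries the value back to the mark. It then recovers and updates its list, erases the mark, and skips the clause.

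For the lower bound, we measure how much of the automaton's behavior on a drawn clause is lost when that clause is replaced by a won or a lost one. The measure is a nonnegative integer $J\le4N$, and surrounding text cannot increase it.

Sequences of these three clauses can make the score rise by $1,2,\dots,n$ and come back. This yields a chain of $n$ steps, and each step changes the outcome from a suitable starting score. The whole chain loses at most $4J$, so some step loses at most $4J/n$. One such step for winning and one for losing give three clauses at the next level, with measure at most $8J/n$. After about $\log N/\log(n/8)$ levels the measure is zero, and one more level makes the three behaviors identical.

To handle marks, we use these indistinguishable clauses as the words of new sentences. We pad the sentences so that an excursion from the last available mark learns nothing. That mark can then be discarded, and the argument repeats. The Appendix gives the complete proof.

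## 6 Discussion

Touching was proposed as a way to have recursion without state records. It works when embedded clauses do not affect their hosts, and Propositions 1 and 2 show that more elaborate re-reading goes considerably further. It cannot replace records for all context-free languages. This is consistent with the characterization by fallback automata, whose marks store states and are unlimited in number. On $L_r$ with $r\geq 5$, every re-reading automaton needs storage of the same order as those marks.

The theorem concerns competence in the worst case. We do not claim that a natural language contains $L_5$, and our hard sentences are extremely long. Some of that length is unavoidable. Visibly pushdown languages can be decided in space logarithmic in the input length (Dymond, 1988), so sentences that force $\Omega(d)$ bits must have length $2^{\Omega(d)}$. For the same reason, a constant number of independently movable heads would suffice. The restriction to one head and nested marks is thus essential.

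Our proof does not cover randomized parsers with bounded error, or parsers that see their older marks. It also leaves open the margins $r=2,3,4$. The question closest to human language concerns short clauses: *when every clause has boundedly many constituents, is $d/\log d$ the right amount of memory, or can re-reading bring it down to $\log d$?*

## 7 Appendix

We prove the lower bound. Fix a set of $N$ states, and let $\Sigma_d$ consist of $+,-,0$ and the brackets $[_i$ and $]_i$ for $1\le i\le d$. A *uniform clause of height $0$* is one of $+,-,0$. A *uniform clause of height $i$* is $[_i\,c_1\cdots c_m\,]_i$, with all $c_j$ uniform of height $i-1$. Only uniform clauses will be needed.

### 7.1 Diagrams

A *port* is a state together with a direction, rightward or leftward. A *diagram* is a set of ordered pairs of ports. The pair $(a,b)$ means that a piece of tape entered in $a$ can be left in $b$. It is a *crossing* if $a$ and $b$ have the same direction, and a *return* otherwise.

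The *graph* of a sequence of diagrams $(x_1,\dots,x_m)$ has a vertex $(i,p)$ for each *cut* $0\le i\le m$ and each port $p$. Each pair $(a,b)\in x_i$ gives an edge. It starts at $(i-1,a)$ if $a$ is rightward, and at $(i,a)$ otherwise. It ends at $(i,b)$ if $b$ is rightward, and at $(i-1,b)$ otherwise. The *product* $x_1\cdots x_m$ consists of the pairs joined by a path that enters and leaves the whole graph, at cuts $0$ and $m$, by the same convention.

We use two facts repeatedly. First, merging consecutive factors into their product preserves reachability between vertices on the remaining cuts, as one sees by splitting a path at its visits to those cuts. Second, adding factors at either end, or adding pairs to a factor, destroys no path.

The diagrams therefore form a finite monoid $\mathcal D$ whose product respects inclusion. Fix $\omega\ge1$ such that $x^\omega$ is idempotent for all $x\in\mathcal D$. For an idempotent $e$, write $z\preceq e$ if $ez=ze=z$. In that case every return of $e$ belongs to $z$.

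A *rectangle of $x$* is a subset of $x$ of the form $A\times B$. Let $\delta(x,y)$ be the least number of rectangles of $x$ that cover $x\setminus y$. Then $\delta(x,y)\le2N$, and $\delta(x,y)=0$ exactly when $x\subseteq y$.

**Lemma 1:** For all diagrams, $\delta(uxv,uyv)\le\delta(x,y)$.

**Proof:** Take an optimal cover of $x\setminus y$. For each of its rectangles, consider the pairs joined in the graph of $(u,x,v)$ by a path that uses a middle edge from that rectangle. These pairs form a rectangle of $uxv$, because the beginning of one such path can be joined to the end of another. A path for a pair in $uxv\setminus uyv$ must use an edge of $x\setminus y$, so the new rectangles cover all such pairs. $\square$

**Lemma 2 (after OpenAI, 2026a):** Let $e$ be idempotent, let $x,y\preceq e$, and put $J=\delta(e,x)+\delta(e,y)$. Let $e=e_0\succeq e_1\succeq\dots\succeq e_n$ be idempotents, each a product of copies of $e,x,y$. Then
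$$\sum_{i=1}^n\delta(e_{i-1},e_i)\le4J.$$

**Proof:** Each set $e_{i-1}\setminus e_i$ contains only crossings. We cover the rightward ones with $2J$ rectangles in total, and the mirror argument covers the leftward ones. All ports named below are rightward.

For an idempotent $g$ and a port $p$, consider the graph of $(g,g)$. Let $I_g(p)$ be the set of ports $a$ with a path from $(0,a)$ to $(1,p)$. Let $O_g(p)$ be the set of ports $b$ with a path from $(1,p)$ to $(2,b)$. Call this pair of sets the *$g$-type* of $p$. Their product $R_g(p)=I_g(p)\times O_g(p)$ is a rectangle of $g$. Merging factors gives:

> $(*)$ Suppose cuts $i$ and $j$ of a sequence each have product $g$ on both sides, and there is a path from $(i,p)$ to $(j,q)$. Then $I_g(p)\subseteq I_g(q)$ and $O_g(p)\supseteq O_g(q)$.

For $z\preceq g$, say that $p$ *loops in* $(g,z,g)$ if that graph has a path from $(1,p)$ to $(2,p)$. This implies $R_g(p)\subseteq z$. Indeed, since $z=gz$, every $a\in I_g(p)$ reaches $(1,p)$. Since $z=zg$, the vertex $(2,p)$ reaches every $b\in O_g(p)$. Hence $(a,b)\in gzg=z$.

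Let $S$ be the set of ports that loop in $(e,z,e)$ for each $z\in\{e,x,y\}$. For $z,z'\preceq e$, loops at $p$ in $(e,z,e)$ and $(e,z',e)$ concatenate to a loop in $(e,zz',e)$. So every port in $S$ loops in $(e,e_i,e)$. Since $e_{i-1}\preceq e$, it also loops in $(e_{i-1},e_i,e_{i-1})$.

Let $\Phi(g)$ be the least size of a set $U$ of ports such that the rectangles $R_g(p)$, for $p\in S\cup U$, cover all rightward crossings of $g$. The set of all ports is one such $U$.

*Claim 1: $\Phi(e)\le J$.*

Realize a rightward crossing of $e$ by a path through $N+2$ copies of $e$. Two of the $N+1$ inner cuts are first reached in the same port $p$. Hence $p$ loops in $(e,e,e)$, and the crossing lies in $R_e(p)$.

Fix optimal covers of $e\setminus x$ and $e\setminus y$, with at most $J$ rectangles in all. If $p\notin S$ loops in $(e,e,e)$, its loop uses a middle edge from one of these rectangles. If the loops of $p$ and $q$ use the same rectangle, exchanging their ends gives paths from $(1,p)$ to $(2,q)$ and from $(1,q)$ to $(2,p)$. By $(*)$, the ports $p$ and $q$ have the same $e$-type. So it suffices to put in $U$ one port for each rectangle used.

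*Claim 2: Let $g=e_{i-1}$ and $f=e_i$, and let $U$ attain $\Phi(g)$. Let $\ell_i$ be the number of ports in $U$ that do not loop in $(g,f,g)$. Then $\Phi(f)\le\Phi(g)-\ell_i/2$.*

Group the ports of $U$ by $f$-type. Form $U'$ by taking one port from each group that contains a port looping in $(g,f,g)$ or has at least two members. Then $|U'|\le(|U|-\ell_i)+\ell_i/2$. We show that the rectangles $R_f(p)$, for $p\in S\cup U'$, cover the rightward crossings of $f$.

Realize such a crossing $(a,b)$ by a path through $(f,g,f,\dots,g,f)$, with $N+1$ copies of $g$. List in order the edges of the path that are rightward crossings of copies of $g$. Suppose the $t$-th lies in copy $c_t$, and choose $p_t\in S\cup U$ such that it belongs to $R_g(p_t)$. The sequence $c_t$ starts at $1$, ends at $N+1$, and rises by at most one per step. So at least $N$ steps *advance*, meaning that $c_{t+1}=c_t+1$.

Split each copy of $g$ into $(g,g)$, and route the $t$-th listed edge through the port $p_t$ on the new middle cut. Every new cut has product $f$ on both sides. Hence $(a,b)\in R_f(p_t)$ for every $t$, and by $(*)$ the $f$-type of $p_t$ varies monotonically with $t$. There are at most $N$ types, so the type changes at most $N-1$ times. Some advancing step therefore has $p_t$ and $p_{t+1}$ of the same $f$-type.

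If either port is in $S$, we are done. If they are distinct members of $U$, their group is represented in $U'$. Otherwise $p_t=p_{t+1}\in U$. Between the two listed edges, the path cannot cross copy $c_t$ leftward, since it would have to cross it rightward again before reaching the next copy. So the part of the path between the two chosen visits to $p_t$ stays within five consecutive factors $(g,g,f,g,g)$. Merging the middle three shows that $p_t$ loops in $(g,f,g)$. Its group is again represented in $U'$, which proves the claim.

Looping ports have their rectangles inside $e_i$. So the rightward crossings in $e_{i-1}\setminus e_i$ are covered by the rectangles of the other $\ell_i$ ports. The two claims give $\sum_i\ell_i\le2\Phi(e)\le2J$. $\square$

### 7.2 One Level of Embedding

Fix a homomorphism $\beta:\Sigma_d^*\to\mathcal D$. A *triple of height $i$* consists of uniform clauses $t_0,t_+,t_-$ of height $i$, with values $0,+,-$ respectively. Its *spread* is
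$$\delta(\beta(t_0),\beta(t_+))+\delta(\beta(t_0),\beta(t_-)).$$

**Lemma 3:** Suppose there is a triple of height $i<d$ and spread $J$.

(a) There is a triple of height $i+1$ and spread at most $8J/n$.

(b) If $J=0$, there is a triple of height $i+1$ whose three diagrams are equal.

**Proof:** Define a homomorphism $\theta$ on sequences of values by
$$\theta(0)=t_0^{\omega},\qquad \theta(+)=t_0^{\omega}\,t_+\,t_0^{2\omega-1},\qquad \theta(-)=t_0^{\omega}\,t_-\,t_0^{2\omega-1}.$$
Let $e,x,y$ be the diagrams of these three strings. Then $e$ is idempotent and $x,y\preceq e$. Since $e=\beta(t_0^{3\omega})$, Lemma 1 gives $\delta(e,x)+\delta(e,y)\le J$.

For a nonempty sequence of values $u$, put $\langle u\rangle=[_{i+1}\,\theta(u)\,]_{i+1}$. Draws do not change a score, so the value of $\langle u\rangle$ is the outcome of $u$.

(a) Define
$$u_0=0,\qquad u_j=\big(u_{j-1}\,{+}^{j}\,{-}^{j}\,u_{j-1}\big)^{\omega}\quad(1\le j\le n).$$
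The diagrams $e_j=\beta(\theta(u_j))$ are idempotents with $e_j\preceq e_{j-1}$. By Lemma 2, some $j$ satisfies $\delta(e_{j-1},e_j)\le4J/n$.

By induction, the partial sums of each $u_m$ are nonnegative, have maximum $m$, and end at zero. Let $s=r-j$, so that $|s|\le r-1$. Let $\alpha$ be the sequence of $|s|$ equal signs that takes the score from $0$ to $s$, and let $\bar\alpha$ be its negation. Put
$$P=\alpha\,u_{j-1}\,\bar\alpha,\qquad P'=\alpha\,u_j\,\bar\alpha.$$
Starting from score zero, $P$ stays strictly between $-r$ and $r$ and returns to zero, while $P'$ wins.

The same argument with the signs exchanged gives a sequence $Q$ that returns to zero undecided and a sequence $Q'$ that loses. Then
$$\langle PQ\rangle,\qquad\langle P'Q\rangle,\qquad\langle PQ'\rangle$$
have values $0,+,-$. By Lemma 1, each of the two terms of their spread is at most $4J/n$.

(b) Now $e\subseteq x$ and $e\subseteq y$. So $e\subseteq xy$, and therefore $xy\subseteq z$, where $z=(xy)^\omega$. It follows that
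$$z=ze\subseteq zx=zxe\subseteq zxy\subseteq zz=z.$$
Thus $zx=z$ and $zxy=z$, which also gives $zy=z$. With $u=({+}{-})^\omega$, the clauses $\langle u\rangle$, $\langle u\,{+}^r\rangle$ and $\langle u\,{-}^r\rangle$ have equal diagrams and values $0,+,-$. $\square$

Put
$$H=\left\lfloor\frac{\log(4N)}{\log(n/8)}\right\rfloor+2.$$

**Corollary:** If $d\ge H$, there is a triple of height $H$ whose three diagrams are equal.

**Proof:** The three words form a triple of height $0$ and spread at most $4N$. After $H-1$ applications of Lemma 3(a), the spread is below one, and hence zero. Apply Lemma 3(b). $\square$

### 7.3 Marks

Given a homomorphism $\beta:\Gamma^*\to\mathcal D$ and a string $w=w_1\cdots w_m$, let $w^\beta$ be the *annotated* string whose $i$-th letter is
$$\big(\beta(w_1\cdots w_{i-1}),\ w_i,\ \beta(w_{i+1}\cdots w_m)\big).$$
A *tower of order $0$* over $\Gamma$ is a homomorphism $\Gamma^*\to\mathcal D$. A *tower of order $k\ge1$* over $\Gamma$ is a function $w\mapsto T(w^\beta)$, where $\beta$ is such a homomorphism and $T$ is a tower of order $k-1$ over $\mathcal D\times\Gamma\times\mathcal D$. The alphabet grows with the order, but the monoid $\mathcal D$ stays the same.

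**Lemma 4:** For every re-reading automaton with $N$ states and $k$ marks, over any alphabet, some tower of order $k$ determines acceptance.

**Proof:** Let $\beta(\gamma)$ be the diagram of the automaton's moves on a cell holding $\gamma$, when all $k$ marks are in use and the newest is not on that cell. If $k=0$, then $\beta(w)$ and the fixed behavior on the endmarkers determine acceptance.

If $k\ge1$, consider an excursion from the placing of the $k$-th mark to its erasure. It begins and ends on the same cell, and it sees no older mark. Its possible initial and final states are therefore determined by the letter of $w^\beta$ on that cell. Replace excursions by stationary transitions. The result has the same states and $k-1$ marks, and it accepts $w^\beta$ exactly when the original accepts $w$. Apply induction. $\square$

**Lemma 5:** If $T$ is a tower of order $k$ over $\Gamma$ and $\psi:\Delta^*\to\Gamma^*$ is a homomorphism, then $T\circ\psi$ is a tower of order $k$ over $\Delta$.

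**Proof:** This is immediate for $k=0$. Otherwise write $T(w)=T'(w^\beta)$, and put $\beta'=\beta\circ\psi$. Let $\psi'(\lambda,\gamma,\rho)$ be the string $\psi(\gamma)$, annotated as if it stood between a prefix with diagram $\lambda$ and a suffix with diagram $\rho$. Then $\psi(w)^\beta=\psi'(w^{\beta'})$. By induction, $T'\circ\psi'$ is a tower of order $k-1$. $\square$

The next lemma lowers the order by substituting indistinguishable clauses for words, in the spirit of Bojańczyk et al. (2006). The padding is what keeps the number of states unchanged.

**Lemma 6:** If $d\ge(k+1)H$, every tower of order $k$ over $\Sigma_d$ is constant on some triple of height $d$.

**Proof:** We use induction on $k$. For $k=0$, take the triple of the Corollary. Raise it to height $d$ by repeatedly replacing each clause $t$ with $[t^r]$, suitably subscripted. This preserves the values and the equality of the diagrams.

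Let $k\ge1$, and write the tower as $w\mapsto T(w^\beta)$. Take a triple $t_0,t_+,t_-$ of height $H$ with equal diagrams under $\beta$. Put $h=d-H$, so that $h\ge kH$. Define drawn clauses
$$\pi_0=t_0,\qquad \pi_i=[_{H+i}\ \pi_{i-1}^{\omega}\ ]_{H+i}\quad(1\le i<h),$$
and let $\varepsilon_i=\beta(\pi_i)^\omega$. Define a homomorphism $\varphi:\Sigma_h^*\to\Sigma_d^*$ by
$$\begin{aligned}
\varphi(v)&=t_v\,\pi_0^{\omega-1}\qquad(v\in\{0,+,-\}),\\
\varphi(\,[_i\,)&=[_{H+i}\ \pi_{i-1}^{\omega},\\
\varphi(\,]_i\,)&=\pi_{i-1}^{\omega}\ ]_{H+i}\ \pi_i^{\omega-1},
\end{aligned}$$
omitting the final factor $\pi_i^{\omega-1}$ when $i=h$.

Let $c$ be a uniform clause of height $i<h$. By induction on $i$, the string $\varphi(c)$ is a uniform clause of height $H+i$ followed by $\pi_i^{\omega-1}$, and that clause has the value of $c$ and the diagram of $\pi_i$. The inductive step holds because the added constituents are draws and $\varepsilon_{i-1}$ is idempotent. In particular,
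$$\beta(\varphi(c))=\varepsilon_i.$$
Likewise, if $w$ is uniform of height $h$, then $\varphi(w)$ is uniform of height $d$ and has the value of $w$.

Now cut such a sentence as $w=w'w''$, at a point whose innermost enclosing brackets have subscript $i$. The prefix $w'$ consists of the brackets $[_h,\dots,[_i$, each $[_j$ followed by zero or more complete clauses of height $j-1$. The image of each of these clauses has diagram $\varepsilon_{j-1}$, which is absorbed by the padding at the end of $\varphi([_j)$. The same holds for the suffix, using the padding at the start of $\varphi(]_j)$. Hence
$$\beta(\varphi(w'))=\beta\big(\varphi(\,[_h\cdots[_i\,)\big),\qquad \beta(\varphi(w''))=\beta\big(\varphi(\,]_i\cdots]_h\,)\big).$$

These diagrams depend only on $i$. Each letter of $w$ determines the index $i$ of the cuts before and after it. The indices are $(1,1)$ for a word, $(j+1,j)$ for $[_j$, and $(j,j+1)$ for $]_j$, where $h+1$ stands for an empty prefix or suffix. So in $\varphi(w)^\beta$, the annotation of each block $\varphi(\gamma)$ depends only on the letter $\gamma$. That is, there is a homomorphism $\psi$ with
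$$\varphi(w)^\beta=\psi(w)$$
for every uniform $w$ of height $h$.

By Lemma 5, $T\circ\psi$ is a tower of order $k-1$ over $\Sigma_h$. By induction, it is constant on some triple of height $h$. The image of that triple under $\varphi$ is a triple of height $d$ on which the original tower is constant. $\square$

**Proof of theorem:** The upper bound was proved in Section 5. Suppose an automaton with $N$ states and $k$ marks decides $L_r$ at depth $d$. The tower given by Lemma 4 separates wins from draws, so it is constant on no triple of height $d$. By Lemma 6,
$$d<(k+1)H\le(k+1)\left(\frac{\log(4N)}{\log(n/8)}+2\right).$$
Rearranging gives $N>\frac14(n/8)^{d/(k+1)-2}$. $\square$
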